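\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}

\newcommand{\seqbin}{\textnormal{\textsc{seq\_bin}}}
\newcommand{\LNV}{\textnormal{\textsc{Increasing\_Nvalue}}}
\newcommand{\CH}{\textnormal{\textsc{Change}}}
\newcommand{\SL}{\textnormal{\textsc{Slide}}}
\newcommand{\Lag}{\textnormal{\textsc{Lag}}}
\newcommand{\sumD}{\Sigma_{D}}
\newcommand{\asc}{\mathrm{asc}}
\newcommand{\reset}{\mathsf{reset}}
\newcommand{\charge}{\mathsf{charge}}

\title{Lower Bounds for a Non-Binary Extension\\ of a Class of Counting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petit, Beldiceanu and Lorca asked whether their generalized arc-consistency (GAC)
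algorithm for monotonic, counting-continuous \seqbin{} extends to non-binary
constraints at no extra cost. This paper studies the extension that imposes
$x_i\le x_{i+k}$ and counts the ascents $x_i<x_{i+1}$. It keeps both properties, yet
it simulates every binary weighted constraint network with pathwidth $k-3$ and
polynomially bounded costs, using domains (with holes) of the same size $d$. Hence GAC
is NP-hard when $k$ is part of the input, even for $d=2$, and the base $d$ of a simple
$O(nd^k)$ algorithm is optimal under the Primal Pathwidth SETH. For fixed $k\ge6$,
monotone circuits unconditionally need size $\Omega((d/\log d)^{k-3})$. Feasibility
can be decided in near-linear time for $k=2$, whereas linear time for $k=3$ would give
triangle detection in quadratic time.
\end{abstract}

\section{Introduction}

A counting constraint ties a variable $N$ to the number of occurrences of a local
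pattern in a sequence $X$ of $n$ variables. The meta-constraint $\seqbin(N,X,C,B)$
of Petit, Beldiceanu and Lorca~\cite{PBL} covers the case where a binary constraint
$B$ must hold between neighbours, and $N-1$ pairs of neighbours violate a second
binary constraint $C$.

Let $d$ be the largest domain size and $\sumD$ the sum of the domain sizes. When $B$
is monotonic and the instance is counting-continuous, the algorithm of~\cite{PBL}
enforces generalized arc-consistency (GAC) in $O(nd^2)$ time. The time drops to
$O(\sumD)$ for \LNV{} and for \CH{} with an order comparison. That paper ends by asking
whether the class can be enlarged, for instance to non-binary $B$ and $C$, while
keeping both the complexity and GAC.

We consider a very mild enlargement. The constraint $C$ is `$\ge$'. The constraint $B$
is `$\le$', applied to the two ends of a window of $k+1$ variables. The result,
called $\Lag_k$, is monotonic and counting-continuous. It is \LNV{} for $k=1$ and \CH{}
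for $k\ge n$, so both extremes take linear time.

Our main result is that, between these extremes, $\Lag_k$ simulates an arbitrary binary
weighted constraint network with pathwidth $k-3$ and polynomially bounded costs. The
simulation has polynomial length and preserves the domain size. The whole network is
encoded in the choice of the domains, which have holes. Together with two algorithms,
this construction gives the following picture.
\begin{itemize}
\item When $k$ is part of the input, GAC is NP-hard even for $d=2$. With $d$
unbounded, it is W[$t$]-hard for every $t$ with parameter $k$.
\item GAC can be enforced in $O(nd^k)$ time. Under the Primal Pathwidth
SETH~\cite{Lampis}, the base $d$ cannot be lowered for any $d\ge2$. With no
assumption, monotone circuits need size $\Omega((d/\log d)^{k-3})$ for every fixed
$k\ge 6$.
\item For $k=2$, feasibility can be decided in $O(\sumD\log\sumD)$ time. An $O(\sumD)$
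algorithm for $k=3$ (resp.\ $k=4$) would detect triangles (resp.\ $4$-cliques) in time
quadratic in the number of vertices.
\end{itemize}

Section~\ref{sec:background} fixes the terminology and Section~\ref{sec:lag} presents
$\Lag_k$. Section~\ref{sec:express} builds the simulation, from which
Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:algos} gives the two
algorithms. Section~\ref{sec:related} compares these results with earlier work, and
Section~\ref{sec:conclusion} lists what is left open.

\section{Background}\label{sec:background}

Let $X=[x_0,\dots,x_{n-1}]$ be a sequence of distinct variables. Each domain $D(x_i)$
is a finite set of integers, given as a sorted list, and $D(N)\subseteq[1,n]$. An
\emph{instantiation} $I$ gives each $x_i$ a value $I[x_i]\in D(x_i)$. A constraint is
\emph{feasible} if it has a solution. Enforcing GAC means deleting exactly the values
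that occur in no solution. This decides feasibility, so our lower bounds on feasibility
apply to GAC. Running times refer to the word RAM, and $[P]$ is $1$ if $P$ is true and
$0$ otherwise.

A \emph{$C$-stretch} is a maximal run of variables in which all neighbours satisfy
$C$. The constraint $\seqbin(N,X,C,B)$ holds if all neighbours satisfy $B$ and there
are $N$ $C$-stretches. It is \emph{counting-continuous} if changing one variable changes
the number of $C$-stretches by at most one~\cite{PBL}. A binary constraint is
\emph{monotonic} if, for some total order, it stays true when its first argument is
lowered or its last argument is raised~\cite{VDT}.

Throughout, $V=\{0,\dots,d-1\}$ with $d\ge2$. A \emph{weighted network} has $m$
variables over $V$ and, on some pairs of variables, a cost function
$V^2\to\{0,\dots,W\}$, where $W\ge1$. Its \emph{optimum} is the least total cost of an
assignment. A \emph{path decomposition} of width $w$ is a sequence of operations in
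which each variable is introduced once and later forgotten. At most $w+1$ variables are
present at a time, and any two variables sharing a cost function are present together
at some time. The least such $w$ is the \emph{pathwidth}.

The \emph{Primal Pathwidth SETH} (pw-SETH) states that there is no $\varepsilon>0$ for
which 3-SAT, given a path decomposition of width $w$ of the primal graph, can be solved
in time $(2-\varepsilon)^w$ times a polynomial~\cite{Lampis}. Besides the NP-hardness of
Max-Cut, we use three known results.
\begin{itemize}
\item[(R1)] List Colouring parameterized by pathwidth is W[$t$]-hard for every
$t$~\cite{BGNS}.
\item[(R2)] The pw-SETH is false if, for some $\varepsilon>0$, on $m$-vertex graphs
given with a path decomposition of width $w$, Independent Set can be solved in time
$(2-\varepsilon)^wm^{O(1)}$, or $d$-Colouring for some $d\ge3$ can be solved in time
$(d-\varepsilon)^wm^{O(1)}$~\cite{Lampis}.
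\item[(R3)] For fixed $r\ge3$, a monotone circuit (binary AND and OR gates) that detects
an $r$-clique in a $d$-vertex graph has size $\Omega((d/\log d)^r)$~\cite{AB}.
\end{itemize}

\section{The LAG Constraint}\label{sec:lag}

Let $B_k(z_0,\dots,z_k)$ be the constraint $z_0\le z_k$. It is the monotonic constraint
`$\le$' with $k-1$ unused arguments. We impose it on every window of $k+1$ variables and
count `$\ge$'-stretches.

\begin{definition}
An instantiation $I$ of $X$ is \emph{coherent} if $I[x_i]\le I[x_{i+k}]$ whenever
$i+k<n$. A pair $(x_i,x_{i+1})$ is an \emph{ascent} if $I[x_i]<I[x_{i+1}]$, and a
\emph{descent} if $I[x_i]>I[x_{i+1}]$. We write $\asc(I)$ for the number of ascents.
The constraint $\Lag_k(N,X)$ holds if $I$ is coherent and $N=\asc(I)+1$.
\end{definition}

For $k=1$ the sequence is non-decreasing and $N$ is its number of distinct values, which
is \LNV~\cite{BHLP}. For $k\ge n$ coherence is vacuous, and we get $\CH(N-1,X,<)$. The
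structure on which~\cite{PBL} relies is present for every $k$.

\begin{property}\label{prop:cc}
$\Lag_k$ is counting-continuous.
\end{property}
\begin{proof}
A variable $x_i$ lies in at most two pairs. If both are ascents, then
$I[x_{i-1}]<I[x_{i+1}]$. If neither is, then $I[x_{i-1}]\ge I[x_{i+1}]$. Changing $x_i$
alone cannot lead from one situation to the other.
\end{proof}

\begin{property}\label{prop:interval}
For all domains, the numbers $\asc(I)$ of the coherent instantiations form an interval.
\end{property}
\begin{proof}
If coherent instantiations exist, their pointwise minimum $I_0$ is coherent. Given a
coherent $I$, overwrite its values by those of $I_0$ from left to right. Every
intermediate instantiation is coherent, since $I_0[x_i]\le I[x_i]\le I[x_{i+k}]$. So any
two coherent instantiations are linked by changes of one variable at a time, and
Property~\ref{prop:cc} concludes.
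\end{proof}

Any hardness must therefore come from computing the ends of this interval.

\section{Expressiveness of LAG}\label{sec:express}

In this section $k\ge3$. We write $X$ row by row in a table with $k$ columns, so that
$x_{tk+j}$ is in row $t$ and column $j$. Column numbers are taken modulo $k$. Coherence
says that every column is non-decreasing. The successor in $X$ of a variable of column
$j$ lies in column $j+1$, in the same row or in the next one.

Every domain will have exactly $d$ values. The \emph{rank} of a value is its index in
the sorted domain, an element of $V$. Each column stores a rank. We slide the domain of
a column across the domain of a neighbouring column. The time at which the two chosen
values pass each other depends on the two ranks, and the number of ascents measures
this time.

\subsection{Moving the Domain of a Column}

\begin{definition}
A \emph{step} of a column, from the domain $p_0<\dots<p_{d-1}$ in one row to the domain
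$p'_0<\dots<p'_{d-1}$ in the next, is \emph{interlaced} if
$p_0\le p'_0<p_1\le p'_1<\dots<p_{d-1}\le p'_{d-1}$.
\end{definition}

In an interlaced step, $p_a\le p'_b$ if and only if $a\le b$. Coherence across such a
step thus says exactly that the rank does not decrease. A step that leaves the domain
unchanged is interlaced.

\begin{notation}
For $0\le\ell\le d$, let $\langle z,\ell\rangle=(d+1)z+\ell$. These integers compare
lexicographically. Let
\[
E_q=\{\langle qd+a,0\rangle : a\in V\},\qquad
G_q=\{\langle qd-1,a+1\rangle : a\in V\}.
\]
Each set in the list $E_0,G_1,E_1,G_2,E_2,\dots$ lies entirely below the next one.
\end{notation}

We use two kinds of moves. A \emph{transfer} from a domain $P$ to a domain $P'$, equal
to $P$ or entirely above it, takes $d$ steps. It replaces the values of $P$ by those of
$P'$ one at a time, highest rank first. Each step is interlaced, because the new value of
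rank $a$ is below the value of rank $a+1$, which is already in place.

A \emph{crossing} of $E_q$ takes $H$ steps and is specified by a \emph{timetable}
$\tau:V^2\to\{1,\dots,H\}$, strictly decreasing in its first argument and non-decreasing
in its second. After $t$ steps, $0\le t\le H$, the value of rank $a$ is
\[
p_a^t=\langle qd-1+c_t(a),\,a+1\rangle,\qquad
\text{where } c_t(a)=|\{b\in V:\tau(a,b)\le t\}|.
\]

\begin{lemma}\label{lem:cross}
A crossing of $E_q$ leads from $G_q$ to $G_{q+1}$ by interlaced steps. The value $p_a^t$
is greater than the value of rank $b$ of $E_q$ if $\tau(a,b)\le t$, and smaller
otherwise.
\end{lemma}
\begin{proof}
We have $c_0(a)=0$ and $c_H(a)=d$, which gives the first and last domains. Since
$\tau(a+1,b)\le\tau(a,b)-1$, we have $c_t(a)\le c_{t+1}(a)\le c_t(a+1)$, and so
$p_a^t\le p_a^{t+1}<p_{a+1}^t$. The value $p_a^t$ is never equal to
$\langle qd+b,0\rangle$, and exceeds it if and only if $c_t(a)\ge b+1$. As
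$\tau(a,\cdot)$ is non-decreasing, this means $\tau(a,b)\le t$.
\end{proof}

For example, let $d=2$, so that $E_1=\{6,9\}$. The timetable $\tau(1,0)=1$,
$\tau(1,1)=2$, $\tau(0,0)=\tau(0,1)=3$ gives the successive domains $\{4,5\}$,
$\{4,8\}$, $\{4,11\}$, $\{10,11\}$.

\subsection{Computing the Number of Ascents}

In row $0$, column $j$ has domain $E_j$. The table then consists of \emph{phases}
$s=0,1,\dots$, the last row of a phase being the first row of the next. When phase $s$
begins, columns $s,\dots,s+k-1$ have domains $E_s,\dots,E_{s+k-1}$. Only column
$j=s\bmod k$, the \emph{mover}, changes its domain during the phase. It follows the route
\begin{equation}\label{eq:route}
E_s\longrightarrow G_{s+1}\Longrightarrow G_{s+2}\longrightarrow G_{s+k-1}
\Longrightarrow G_{s+k}\longrightarrow E_{s+k},
\end{equation}
where single arrows are transfers and double arrows are crossings. The route is
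well defined because $k\ge3$. The mover first crosses the domain of column $j+1$, and
then that of column $j-1$.

A phase is specified by a function $h:V^2\to\mathbb Z$ that is non-decreasing in its
second argument. With $\Lambda=1+\max|h(a+1,b)-h(a,b)|$, its two timetables are
\[
\tau_1(a,b)=h(a,b)-\Lambda a+\kappa,\qquad \tau_2(a,b)=\Lambda(d-1-a)+1,
\]
where the constant $\kappa$ makes $\min\tau_1=1$. The crossings take $H_1=\max\tau_1$ and
$H_2=\Lambda(d-1)+1$ steps.

A \emph{reset phase} has $h=0$, and its first transfer is replaced by a single
\emph{reset step} from $E_s$ to $G_{s+1}$. Coherence allows every pair of ranks across
a reset step. All other steps in the table are interlaced.

The \emph{active pairs} of a phase are the following pairs of consecutive variables:
\begin{itemize}
\item for $0<t<H_1$, the mover's variable after $t$ steps of the first crossing, with
its successor;
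\item for $0<t<H_2$, the mover's variable after $t$ steps of the second crossing, with
its predecessor.
\end{itemize}

\begin{lemma}\label{lem:inactive}
If $(x_i,x_{i+1})$ is not active in any phase, then one of its two domains lies entirely
below the other.
\end{lemma}
\begin{proof}
The two variables are in the same row or in consecutive rows, hence in a common phase
$s$. If neither belongs to the mover, their domains are two different sets $E_q$. If
$x_i$ belongs to the mover, then $D(x_{i+1})=E_{s+1}$. By~\eqref{eq:route}, the mover's
domain lies on one side of $E_{s+1}$, except strictly inside the first crossing. If
$x_{i+1}$ belongs to the mover, the same argument applies to $E_{s+k-1}$ and the second
crossing.
\end{proof}

\begin{lemma}\label{lem:phase}
Consider a coherent instantiation and a phase with mover $j$ and function $h$. Let $a$
be the rank of column $j$ at the end of the first crossing, and $b$ the rank of column
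$j+1$ at the start of that crossing. At least $h(a,b)+\kappa-1$ active pairs of the
phase are ascents. Equality holds if both columns keep a constant rank from the start
of the first crossing to the end of the phase.
\end{lemma}
\begin{proof}
In the active pair number $t$ of the first crossing, the ranks are some $a_t\le a$ and
$b_t\ge b$. By Lemma~\ref{lem:cross}, the pair is an ascent if and only if
$t<\tau_1(a_t,b_t)$. Since $\tau_1(a_t,b_t)\ge\tau_1(a,b)$, there are at least
$\tau_1(a,b)-1$ such ascents.

In the active pair number $t$ of the second crossing, the mover has some rank
$a'_t\ge a$. The pair is an ascent if and only if $t\ge H_2-\Lambda a'_t$. So there are
at least $\Lambda a$ such ascents.

The sum of the two bounds is $h(a,b)+\kappa-1$, and both are exact for constant ranks.
\end{proof}

\subsection{Simulating Register Programs}

Ranks may still drift upwards along a column. We now make such a drift unprofitable, so
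that the columns behave like registers.

\begin{definition}
A \emph{program} has $k$ registers over $V$, numbered modulo $k$, with arbitrary initial
values. It is a sequence of instructions of two types.
\begin{itemize}
\item $\reset(j)$ gives register $j$ an arbitrary new value.
\item $\charge(j,f)$, with $f:V^2\to\mathbb Z$, costs $f(a,b)$, where $a$ and $b$ are
the values of registers $j$ and $j+1$.
\end{itemize}
The resets of a register cut its history into \emph{lifetimes}. A \emph{run} gives a
value to each lifetime, and the \emph{optimum} is the least total cost of a run. The
program has \emph{slope} $L$, a positive integer, if changing one argument of any $f$ by
one changes its value by at most $L$.
\end{definition}

\begin{proposition}\label{prop:program}
Given a program with $k\ge3$ registers, $R\ge1$ instructions and slope $L$, one can
build an integer $\gamma$ and a sequence of $n=O(k(k+R)(k+LR)d)$ variables, each with
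$d$ values, such that
\[
\min\{\asc(I): I\text{ coherent}\}=\gamma+\text{the optimum of the program}.
\]
The construction takes $O(nd)$ time and all values are $O(nd)$. Moreover, the lifetimes
correspond to disjoint segments of columns. The equality remains true, with the same
$\gamma$, if lifetimes are restricted to non-empty subsets of $V$ and the values whose
ranks are excluded are deleted from the corresponding segments.
\end{proposition}
\begin{proof}
Group the phases into \emph{rounds} of $k$, so that each column moves once per round. In
the round $(j,h)$, the phase of column $j$ has function $h$ and the other phases have
function $0$. Let $M=LR$. To \emph{open} (resp.\ \emph{close}) column $j$ is to perform
the round $(j,h)$ with $h(a,b)=-Ma$ (resp.\ $h(a,b)=Ma$). The table opens all columns,
translates the instructions in order as follows, and then closes all columns.
\begin{itemize}
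\item For $\reset(j)$: close $j$, perform a round $(j,0)$ in which the phase of $j$ is a
reset phase, and open $j$.
\item For $\charge(j,f)$: perform the round $(j+1,h)$ with $h(a,b)=-La$, and then the
round $(j,h')$ with $h'(a,b)=f(a,b)+Lb$. The function $h'$ is non-decreasing in $b$, as
required.
\end{itemize}
The reset steps cut the columns into segments, one per lifetime. An instantiation is
coherent if and only if the ranks are non-decreasing in every segment. By
Lemma~\ref{lem:inactive}, the number of ascents among inactive pairs is a constant. Let
$\gamma$ be this constant plus the sum of $\kappa-1$ over all phases.

($\le$) Given a run, give every segment the constant rank equal to the value of its
lifetime. Lemma~\ref{lem:phase} holds with equality in every phase. The opening and
closing terms of each segment cancel, and the two rounds of a charge add up to its cost.
So the number of ascents is $\gamma$ plus the cost of the run.

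($\ge$) Let $I$ be coherent. Then $\asc(I)-\gamma$ is at least the sum of the terms
$h(a,b)$ of Lemma~\ref{lem:phase}. For a lifetime $\rho$, let $\alpha_\rho$ and
$\beta_\rho$ be the ranks $a$ in its opening and closing terms, and let
$\delta_\rho=\beta_\rho-\alpha_\rho\ge0$. These two terms add up to $M\delta_\rho$.
Consider an instruction $\charge(j,f)$ that reads the lifetimes $\rho$ and $\sigma$. Its
two rounds give $-Lb'+f(a,b)+Lb$, where
\[
\alpha_\rho\le a\le\beta_\rho\qquad\text{and}\qquad
\alpha_\sigma\le b'\le b\le\beta_\sigma ,
\]
because these ranks are read in this order along their segments. This quantity is at
least $f(a,b)$, hence at least
$f(\alpha_\rho,\alpha_\sigma)-L\delta_\rho-L\delta_\sigma$. Each lifetime is read by at
most $R$ charges. Regarding $\alpha$ as a run, we obtain
\[
\asc(I)-\gamma\ \ge\ \mathrm{cost}(\alpha)+\sum_\rho(M-LR)\delta_\rho
\ =\ \mathrm{cost}(\alpha).
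\]

Under restrictions, ranks still refer to the original domains. The first part then uses
no deleted value, and in the second part each $\alpha_\rho$ is an allowed rank.

There are at most $2k+3R$ rounds. A phase has $O(d)$ steps if $h=0$, and $O(Md)$ steps
otherwise. A round therefore has $O((k+M)d)$ rows, which gives the bound on $n$. A
crossing has $H\ge d$ steps, and its domains are computed in $O(Hd)$ time by advancing
the $d$ counters $c_t(a)$. There are at least $k$ and at most $n/d$ phases, so the values
are $O(nd)$.
\end{proof}

\subsection{Simulating Weighted Networks}

A program can only charge neighbouring registers. To reach all pairs we have to exchange
registers, and we do so without enlarging $V$.

\begin{proposition}\label{prop:main}
Consider a weighted network with $m$ variables over $d\ge2$ values and costs at most
$W$, a path decomposition of width $w$, and an integer $k\ge w+3$. In time polynomial in
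$k,m,d,W$, one can build an integer $\gamma$ and a sequence $X$ of $n=O(k^7m^5d^5W)$
variables, each with $d$ values, such that
\[
\min\{\asc(I): I\text{ coherent}\}=\gamma+\text{the optimum of the network}.
\]
Moreover, there are disjoint sets $S(y,a)$ of variable-value pairs of $X$, one for each
network variable $y$ and each $a\in V$, with the following property. The equality
remains true if the network variables are restricted to non-empty subsets of $V$ and
$S(y,a)$ is deleted for every value $a$ excluded from $y$.
\end{proposition}
\begin{proof}
We write a program that maintains a list of $\ell\le k$ entries in the registers
$0,\dots,\ell-1$. It uses two penalties, $Q=m^2W+1$ and a number $P$ fixed below.

\emph{Insertion and deletion.} To \emph{copy} a register into a neighbouring one, reset
the latter and charge $P\cdot[a\ne b]$ on the two. To insert an arbitrary value in the
list, shift the tail of the list to the right by copies and reset the vacated register.
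To delete an entry, shift the tail to the left. Each operation takes $O(k)$
instructions.

\emph{Addition modulo $d$.} Given adjacent entries $u,u'$, perform two insertions and one
deletion:
\begin{equation}\label{eq:k4}
(u,u')\ \to\ (u,e,u')\ \to\ (u,e,z,u')\ \to\ (u,z,u').
\end{equation}
Each of the six pairs among $u,e,z,u'$ is adjacent at some stage. We can thus charge any
quadratic form in these four entries, term by term. For a chosen ordering
$(s_1,s_2,s_3)$ of $u,z,u'$, we charge the square
\[
Q\cdot(s_1+s_2-s_3-de)^2 .
\]
It vanishes if and only if $s_3=(s_1+s_2)\bmod d$ and $e$ is the carry. For all $u,u'$,
exactly one pair $(z,e)\in V^2$ makes it vanish. Otherwise it is at least $Q$.

\emph{Exchange.} With $s=(a+b)\bmod d$, three uses of~\eqref{eq:k4} and three deletions
give
\[
(a,b)\to(a,s,b)\to(s,b)\to(s,a,b)\to(s,a)\to(s,b,a)\to(b,a).
\]
During this process the list has at most two additional entries.

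\emph{The program.} Follow the path decomposition, keeping the present variables in the
list. When $y$ is introduced, insert it at the front and move it to the back by
exchanges. Just before exchanging $y$ with $y'$, charge their cost function if they have
one. When $y$ is forgotten, delete it. Every cost function is charged exactly once, and
the list never has more than $w+3\le k$ entries.

Let $P$ be one more than the sum of $\max f-\min f$ over all charges other than copies.
A run with an inexact copy costs more than any run whose copies are all exact, so we
may assume that all copies are exact. The squares are then evaluated correctly. Every
assignment of the network extends to a run in which they all vanish. Every run in which
they all vanish has the cost of the assignment that it inserts, which is less than $Q$.
Any other run costs at least $Q$. The two optima are therefore equal. The same argument
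applies if we restrict a variable $y$ together with the lifetime in which it is
inserted.

The program has $R=O(k^2m)$ instructions and slope $L=P=O(RQd^4)=O(k^2m^3d^4W)$. Apply
Proposition~\ref{prop:program}, and let $S(y,a)$ consist of the values of rank $a$ in
the segment of the lifetime in which $y$ is inserted.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In Propositions~\ref{prop:program} and~\ref{prop:main}, take
$D(N)=[1,\gamma+\theta+1]\cap[1,n]$. Then $\Lag_k(N,X)$ is feasible if and only if the
optimum is at most $\theta$. We apply this for unbounded, large fixed, and small $k$.

\begin{proposition}\label{prop:hard}
Consider the feasibility of $\Lag_k$, with $k$ part of the input.
\begin{enumerate}
\item It is NP-complete, even if every variable of $X$ has two values.
\item With parameter $k$ and unbounded $d$, it is W[$t$]-hard for every $t$.
\item If, for some fixed $d\ge2$ and $0<\varepsilon<1$, it can be decided in time
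$(d-\varepsilon)^kn^{O(1)}$ when every variable of $X$ has $d$ values, then the pw-SETH
is false.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Membership in NP is clear. Max-Cut is the network with $d=2$ and cost $[a=b]$ on
every edge. Apply Proposition~\ref{prop:main} with the trivial decomposition of width
$m-1$.

(2) List Colouring is the network with cost $[a=b]$ on every edge, with $\theta=0$ and
with the lists as restrictions. Take $k=w+3$ and use (R1).

(3) For $d\ge3$, the same network without restrictions expresses $d$-Colouring. For
$d=2$, express Independent Set by the cost $2[a=b=1]$ on every edge and the cost $[a=0]$
on every vertex. The optimum is then the number of vertices outside a maximum
independent set. Each vertex cost is made binary with a new pendant variable, which
raises the width by at most one. In both cases $k\le w+4$ and $n$ is polynomial in the
size of the graph, so (R2) applies.
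\end{proof}

The next bound needs no hypothesis. Fix initial domains for $X$, and fix $D(N)$.
Feasibility is then a monotone Boolean function of the bits that tell which values of
$X$ are still present.

\begin{proposition}\label{prop:circuit}
For every fixed $k\ge6$ and every $d\ge3$, there is an instance of $\Lag_k$ with
$n=O(d^{15})$ variables, each with $d$ values, whose feasibility function needs monotone
circuits of size $\Omega((d/\log d)^{k-3})$.
\end{proposition}
\begin{proof}
Let $r=k-3$. The network has variables $y_1,\dots,y_r$, and a variable $z=z_{ijuv}$ for
all $i<j$ and $u,v\in V$. The costs are $[z=0\wedge y_i=u]$ and $[z=1\wedge y_j=v]$.
Keeping all the $y_i$ present and introducing the other variables one at a time gives
width $r$. We have $m=O(d^2)$ and $W=1$, so Proposition~\ref{prop:main} gives
$n=O(d^{15})$. Take $\theta=0$.

Given a loopless graph on $V$, restrict $z_{ijuv}$ to $\{0,1\}$ whenever $uv$ is not an
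edge. Such a variable can have cost zero if and only if $(y_i,y_j)\ne(u,v)$. An
unrestricted one can always take the value $2$. So the optimum is zero if and only if
the graph has an $r$-clique.

In a monotone circuit for feasibility, replace each input of $S(z_{ijuv},a)$, $a\ge2$,
by the bit of the edge $uv$ (by $0$ if $u=v$). Set all other inputs to $1$. The resulting
circuit detects $r$-cliques, and (R3) concludes.
\end{proof}

The exponent $15$ does not depend on $k$. Dynamic programming over windows, with one bit
per count, gives monotone circuits of size $O(n^2d^{k+1})$. On these instances the
exponent of $d$ is thus $k$ up to an additive constant. For small $k$ that constant
makes the bound uninformative, and we use instead the fact that short programs give
sequences of length $O(d)$.

\begin{proposition}\label{prop:triangle}
Fix $k\ge3$ and $c\ge1$, and suppose that the feasibility of $\Lag_k$ can be decided in
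$O(\sumD^{\,c})$ time. Then triangles in $d$-vertex graphs can be detected in
$O(d^{2c})$ time. If $k\ge4$, so can $4$-cliques.
\end{proposition}
\begin{proof}
Let $f(a,b)$ be $0$ if $ab$ is an edge and $1$ otherwise. Use $\charge(j,f)$ for
$j=0,1,2$, and charge $[a\ne b]$ for $3\le j<k$. Since the registers form a cycle, the
optimum is zero if and only if there is a triangle.

For $k\ge4$, start from a list of two entries, perform~\eqref{eq:k4} with copy penalty
$P=1$, and charge $f$ on each of the six pairs. All charges are non-negative, and the
optimum is zero if and only if there is a $4$-clique.

Both programs have slope $1$ and constant length. Proposition~\ref{prop:program} gives
$n=O(d)$ and $\sumD=O(d^2)$, in $O(d^2)$ time.
\end{proof}

These lower bounds do not depend on the comparisons chosen. In our instances consecutive
variables have disjoint domains, by Lemmas~\ref{lem:cross} and~\ref{lem:inactive}. Taking
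`$>$' for $C$ therefore leaves $N$ unchanged, and taking `$\le$' or `$<$' replaces $N$ by
$n+1-N$. Replacing each value $v$ of row $t$ by $nv+t$ turns $x_i\le x_{i+k}$ into
$x_i<x_{i+k}$ and preserves the ascents. Negating all values reverses all comparisons.
Propositions~\ref{prop:hard}--\ref{prop:triangle} thus hold for all sixteen choices of
the two comparisons in $\{<,\le,>,\ge\}$.

\section{Filtering Algorithms}\label{sec:algos}

This section gives the upper bounds against which Section~\ref{sec:lower} is measured.
The first one applies the prefix and suffix scheme of~\cite{PBL} to windows.

\begin{proposition}\label{prop:gac}
For $2\le k<n$, GAC can be enforced on $\Lag_k$ in $O(nd^k)$ time and space.
\end{proposition}
\begin{proof}
Give the values $v_0,\dots,v_{k-1}$ to the window $x_i,\dots,x_{i+k-1}$. Let $F_i$ be the
least number of ascents in $x_0,\dots,x_{i+k-1}$ over the coherent extensions to the
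left. Let $F'_i$ be the least number of ascents in $x_{i+k-1},\dots,x_{n-1}$ over the
coherent extensions to the right. Empty minima are $+\infty$. The table $F_0$ is computed
directly, $F'_{n-k}=0$, and
\begin{align*}
F_{i+1}(v_1,\dots,v_k)&=[v_{k-1}<v_k]+\min_{v_0\le v_k}F_i(v_0,\dots,v_{k-1}),\\
F'_i(v_0,\dots,v_{k-1})&=\min_{v_k\ge v_0}\bigl([v_{k-1}<v_k]+F'_{i+1}(v_1,\dots,v_k)\bigr).
\end{align*}
For fixed $v_1,\dots,v_{k-1}$, these are running minima along a merge of $D(x_i)$ and
$D(x_{i+k})$. Each table thus takes $O(d^k)$ time.

No comparison jumps over a window, so $F_i+F'_i$ is the least total number of ascents
given the window. Scanning one window that contains a variable gives this minimum for
each of its values. Maxima are computed in the same way. By
Property~\ref{prop:interval}, applied with the variable fixed, a value has a support if
and only if its interval of ascent counts, shifted by one, meets $D(N)$. Prefix sums over
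$D(N)$ test this in constant time. Finally, $D(N)$ is intersected with the overall
interval, shifted by one.
\end{proof}

Proposition~\ref{prop:triangle} starts at $k=3$. For $k=2$, where $B$ is ternary, there
is a near-linear algorithm.

\begin{proposition}\label{prop:two}
For $\Lag_2$, feasibility can be decided, and all unsupported values of $N$ removed, in
$O(\sumD\log\sumD)$ time.
\end{proposition}
\begin{proof}
By Property~\ref{prop:interval}, it suffices to find the least and the greatest number
of ascents. We treat the least. For the greatest, maximize costs wherever they are
minimized below.

Two sweeps per column remove the values that occur in no coherent instantiation, and we
stop if a domain becomes empty. Add a first variable fixed below all values and a last
variable fixed above all values, and renumber. This preserves coherence and adds two
ascents. A \emph{node} is a pair $(i,v)$ with $v\in D(x_i)$.

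\emph{Pieces.} A coherent instantiation has no two consecutive descents. Cut it at every
position that belongs to no descent, which includes both ends. A piece from position $i$
to position $j$ is then of one of two types.
\begin{itemize}
\item A \emph{short piece} has $j=i+1$ and $x_i\le x_j$.
\item A \emph{zigzag} is coherent, has $j-i$ odd and at least $3$, and has
$x_{q-1}>x_q$ for $q=i+2,i+4,\dots,j-1$.
\end{itemize}
In a zigzag, $x_{q-2}\le x_q<x_{q-1}\le x_{q+1}$ for each such $q$. All its other pairs
are therefore ascents, and there are $(j-i+1)/2$ of them. Conversely, every concatenation
of pieces is coherent, since $x_{j-1}\le x_j\le x_{j+1}$ at a junction $j$. Let $A(j,v)$
be the least number of ascents in a concatenation of pieces from the first node to
$(j,v)$, if there is one. We need $A$ at the last node.

\emph{Existence of a zigzag.} For $i+2<n$, let the parent of $(i,v)$ be $(i+2,u)$, where
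$u$ is the least value of $D(x_{i+2})$ with $u\ge v$. This gives one forest per column.
Number each forest in post-order, visiting roots and siblings by increasing value, and
call the numbering $\nu$. The parent map is monotone, so the nodes of one position are
numbered by increasing value. For $p<j$ in the same column, a non-decreasing choice of
values leads from $(p,y)$ to $(j,v')$ if and only if the ancestor of $(p,y)$ at position
$j$ has value at most $v'$. A subtree occupies an interval of numbers that ends at its
root, so this is equivalent to $\nu(p,y)\le\nu(j,v')$.

Let $\lambda(q,u)=\nu(q-1,y)$, where $y$ is the least value of $D(x_{q-1})$ above $u$, and
let $\lambda(q,u)=+\infty$ if there is none. Let $(q,u_q)$ denote the ancestors of
$(i,v)$. For odd $j-i\ge3$, there is a zigzag from $(i,v)$ to $(j,v')$ if and only if
\begin{equation}\label{eq:zigzag}
\max\{\lambda(q,u_q):q=i+2,i+4,\dots,j-1\}\le\nu(j,v').
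\end{equation}
Indeed, a zigzag has $x_{q-1}>x_q\ge u_q$, which gives
$\lambda(q,u_q)\le\nu(q-1,x_{q-1})\le\nu(j,v')$. Conversely, set $x_q=u_q$, and fill the
other column backwards from $v'$ with the largest possible values. This choice dominates
every non-decreasing choice that ends at $(j,v')$. So~\eqref{eq:zigzag} gives
$x_{q-1}>u_q$ for each $q$.

\emph{The sweep.} We compute $A$ by increasing position. Short pieces are handled by a
running minimum along a merge of two domains. For zigzags, each node $(i,v)$ where $A$ is
defined creates a \emph{record} of cost $A(i,v)-i/2$. At position $q=i+2,i+4,\dots$, the
record is stored at $(q,u_q)$, and its \emph{key} is the largest of
$\lambda(i+2,u_{i+2}),\dots,\lambda(q,u_q)$. By~\eqref{eq:zigzag}, the best concatenation
that reaches $(q+1,v')$ by a zigzag costs $(q+2)/2$ plus the least cost of a record at
position $q$ with key at most $\nu(q+1,v')$.

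Each node keeps its records in a meldable heap ordered by key. To process $(q,u)$, meld
the heaps of its children and add the children's own records with key $-\infty$. Extract
all records with key at most $\lambda(q,u)$. If there are any, reinsert only the cheapest
one, with key $\lambda(q,u)$. This loses nothing, since the extracted records would have
the same node and key from now on.

For each column, a balanced search tree with subtree minima holds all current records by
key and answers the queries. Melds do not affect this tree. There are at most two
insertions per node, hence $O(\sumD)$ insertions, extractions, melds and queries in all.
Each takes $O(\log\sumD)$ time.
\end{proof}

\section{Related Work}\label{sec:related}

Katsirelos, Narodytska and Walsh~\cite{KNW} removed the need for counting-continuity in
\seqbin{}, with GAC in $O(nd^2)$ time, when $B$ is monotone in the sense that one value
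can always be substituted for another. That notion excludes `$\le$', and their $B$ and
$C$ are binary. Our lower bounds concern the notion of~\cite{VDT,PBL}.

Bessiere \emph{et al.}~\cite{Slide} propagate \SL{} by dynamic programming over windows.
They show that it is NP-hard for unbounded arity, by sliding a constraint designed to
check the clauses of a formula. Likewise, \textsc{CardPath} is NP-hard with unbounded
arity or with repeated variables~\cite{BHHW}. These results leave open what happens
under the hypotheses of~\cite{PBL}. In $\Lag_k$ no variable is repeated, and the only
relations are two order comparisons. The sliding part and the counting part each take
linear time on their own.

Our proofs borrow several ideas. Storing information in values that can only increase
along a chain is common in parameterized reductions~\cite{LMS,MS,BGNS,Lampis}.
Exchanging two values by three additions is the classical planar
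crossover~\cite{McColl}, and enforcing a linear equation by its square is standard. The
part specific to this paper is the construction of Proposition~\ref{prop:program}, which
obtains arbitrary cost functions exactly from unweighted comparisons. Monotone circuits
were linked to CNF decompositions of propagators by Bessiere \emph{et al.}~\cite{BKNW},
which motivates Proposition~\ref{prop:circuit}.

Triangles can be detected in matrix multiplication time~\cite{IR}, for which a recent
preprint gives the exponent $9/4$~\cite{MM}. We know of no quadratic algorithm. If the
exponent of matrix multiplication turned out to be $2$, the triangle part of
Proposition~\ref{prop:triangle} would no longer be evidence against time
$\sumD^{1+o(1)}$ for $k=3$. The other lower bounds do not rest on triangle detection.

\section{Conclusion}\label{sec:conclusion}

Monotonicity and counting-continuity do not keep \seqbin{} tractable when the arity of
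$B$ is unbounded, unless $\mathrm{P}=\mathrm{NP}$. Comparing $x_i$ with $x_{i+k}$ instead
of $x_{i+1}$ preserves the interval structure of the counts, but it makes the constraint
as hard as any weighted network with pathwidth $k-3$ and polynomially bounded costs.

Two questions remain. For $k=2$ our near-linear algorithm filters only $N$, and we do not
know whether $X$ can be filtered as fast. Our hard instances also rely on holes in the
domains, and we do not know the complexity of $\Lag_k$ on interval domains.

\end{document}
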